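# Robust Regression on MapReduce in $O(\sqrt n\log(n/\epsilon))$ Passes, for Any Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Mahoney solve over-determined $\ell_p$ regression with $m$ rows and $n$ variables on MapReduce in $O(n\log(n/\epsilon))$ passes, using a cutting-plane method that also applies to general convex objectives. We replace $n$ by $\sqrt n$ for every Lipschitz sum of $m$ convex functions. For any integer $k\ge1$, our algorithm makes $O(k\sqrt n\log(kn/\epsilon))$ passes and stores $m^{1/k}\,\mathrm{poly}(n,k,\log(m/\epsilon))$ records. Bounds of order $\sqrt n$ were known for linear programs, with additional polylogarithmic factors in $m$. For constant $k$ our bound has no such factors, and it requires no linear structure. For $\ell_p$ regression, including $\ell_1$ regression, the algorithm runs in polynomial time.

## 1 Introduction

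When a data set is spread over the disks of a cluster, the cost of fitting a model is largely the number of times the data must be read. Least squares needs a single pass. Robust losses are harder: one pass of sampling needs memory polynomial in $1/\epsilon$, while cutting-plane methods need a number of passes linear in the dimension. In this paper, we show that sampling at every iteration reduces that number to the square root of the dimension, whatever the convex loss.

### 1.1 Passes and Memory on MapReduce

The input consists of $m$ records, and record $j$ describes a convex function $f_j:\mathbb R^n\to\mathbb R$. In one *pass*, a short message is broadcast, and a mapper examines each record separately. A reducer then receives a sum of vectors and a subset of the records, on which it works offline. We count passes and stored records. Each record also carries a random label of $O(\log(k+1))$ bits, which is drawn once and kept with it. Arithmetic is over the reals.

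### 1.2 Our Main Results

Let $F=\sum_{j=1}^m f_j$ and $F^*=\min F$.

**Theorem 1.** *Suppose that $F$ has a minimizer in the Euclidean unit ball, and that the Lipschitz constants of the $f_j$ on the ball of radius $4$ sum to at most a known $G$. Let $k\ge1$ be an integer and $0<\epsilon\le1/2$. With probability at least $0.9$, Algorithm 1 returns $\hat x$ with $F(\hat x)\le F^*+\epsilon G$. It makes*
$$O\big(k\sqrt n\,\log(kn/\epsilon)\big)$$
*passes, and it stores $O\big(m^{1/k}n^5k^{10}\log^3(mkn/\epsilon)\big)$ records at a time.*

**Theorem 2.** *Let $p\in[1,2)$, let $A\in\mathbb R^{m\times n}$ have full column rank, and let $c\ne0$. With probability at least $0.85$, a $(1+\epsilon)$-approximate solution of $\min\{\|Ax\|_p: c^Tx=1\}$ can be computed in $O(k\sqrt n\log(kn/\epsilon))$ passes. The algorithm uses $m^{1/k}\mathrm{poly}(n,k,\log(m/\epsilon))$ memory and $\mathrm{poly}(m,n,k,\log(1/\epsilon))$ operations.*

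MapReduce machines are usually allowed memory equal to a small fixed power of the input size (Karloff et al., 2010). In that regime $k$ is constant, and the $O(n\log(n/\epsilon))$ bound of (Meng & Mahoney, 2013) becomes $O(\sqrt n\log(n/\epsilon))$. Taking $k=\lceil\log m/\log(n+1)\rceil$ instead gives memory $\mathrm{poly}(n,\log(m/\epsilon))$.

The algorithm has three ingredients.

- **A path of ellipsoids.** We average each loss along its worst chord of an ellipsoid and reward the ellipsoid's volume. The resulting potential grows quadratically in both center and shape, with a constant independent of the dimension.
- **Random radii.** Each record sees the ellipsoid at its own random dilation. As a result, few records are far from affine near the path.
- **One pass per step.** An exact subgradient and an importance sample suffice to advance the path parameter by a factor $1+\Omega(1/(k\sqrt n))$.

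For a general loss, finding the worst chord may take time exponential in $n$, so Theorem 1 bounds passes and storage only. For $\ell_p$ regression this step has a closed form. We have not optimized the polynomial in the memory bound, and we report no experiments.

### 1.3 Prior Related Work

Table 1 lists the closest results. (Lee & Sidford, 2014) solve linear programs in $\tilde O(\sqrt n\log(1/\epsilon))$ iterations, which covers $\ell_1$ regression. (Liu et al., 2023) obtain this number of passes for streaming linear programs; see also (van den Brand et al., 2026) for flows. These methods use less memory than ours. They rely on Lewis weights of linear constraints, and they lose polylogarithmic factors in $m$.

For general convex functions, (Bubeck et al., 2019) use many gradient queries per round, at a cost polynomial in $1/\epsilon$. They also show that gradient-query methods can need $\tilde\Omega(\sqrt n)$ rounds. We know of no earlier pass bound of order $\sqrt n\log(1/\epsilon)$ for arbitrary convex summands.

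For fixed $p\in(1,2)$, (Jambulapati et al., 2024) reduce $\ell_p$ regression to polylogarithmically many sparsified problems, with constants that diverge as $p\to1$. We claim no improvement over them for such $p$. Within $\ell_p$ regression, our gain is at $p=1$, the main case of (Meng & Mahoney, 2013).

| | problem | passes | memory |
|---|---|---|---|
| (Meng & Mahoney, 2013), iterative phase | convex | $O(n\log(n/\epsilon))$ | $\mathrm{poly}$ |
| (Bubeck et al., 2019) | convex | $\tilde O(n^{1/3}\epsilon^{-2/3})$ | $\mathrm{poly}(n/\epsilon)$ |
| (Wang et al., 2026) | $\ell_p$, $p\le2$ | $1$ | $\tilde O(n^2/\epsilon^2)$ |
| (Assadi et al., 2019) | LP, exact | $O(kn)$ | $m^{1/k}\mathrm{poly}$ |
| (Liu et al., 2023) | LP | $\tilde O(\sqrt n\log(1/\epsilon))$ | $\tilde O(n^2)$ |
| Theorem 1 | convex sums | $O(k\sqrt n\log(kn/\epsilon))$ | $m^{1/k}\mathrm{poly}$ |

*Table 1. Passes and memory. Here "poly" without an argument is polynomial in $n$, $k$ and $\log(m/\epsilon)$.*

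Several of our ideas have precedents. The potential extends the maximum-volume inscribed ellipsoid (John, 1948; Tarasov et al., 1988) from constraints to sums; the Lee–Sidford barrier is another relative of that ellipsoid. The counting in Section 3.2 adapts the sampling arguments of (Clarkson, 1995) and (Gärtner & Welzl, 2001), and the random radii resemble the exponential shifts of (Miller et al., 2013). Replacing most rows by a single linear term appears in (Portnoy & Koenker, 1997).

## 2 Background and Overview

Unmarked vector norms are Euclidean, and $B$ is the unit ball. An ellipsoid $\xi=(x,E)$ is the set $x+EB$ with $\det E>0$. We write $r\xi=x+rEB$ for its dilation about its center.

Fix $\xi=(x,E)$. By polar decomposition, every ellipsoid $\xi'$ equals $(x+Eh,\,E(I+\Delta))$ for a unique $h$ and a unique symmetric $\Delta\succ-I$. We call $(h,\Delta)$ the *chart at $\xi$*, and we set
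$$d(\xi,\xi')=(\|h\|^2+\|\Delta\|_F^2)^{1/2}.$$
If $d(\xi,\xi')\le\vartheta\le1/5$ and $0\le r\le3$, then
$$r\xi'\subseteq(r+5\vartheta)\xi\qquad\text{and}\qquad r\xi\subseteq(r+5\vartheta)\xi', \tag{1}$$
because $\vartheta+r(1+\vartheta)\le r+5\vartheta$ and $r+\vartheta\le(1-\vartheta)(r+5\vartheta)$.

We use the parameters
$$K=2k,\quad s=m^{1/K},\quad\theta=\frac1{40K},\quad\delta=\frac{\theta}{1000\sqrt n},\quad\beta_t=\frac{\theta^2}{2000\,G}(1+\delta)^t .$$
Record $j$ receives an independent label $\nu_j\in\{0,\dots,K\}$ with $\Pr[\nu_j=i]\propto s^{-i}$. Its radius is $r_j=1+\nu_j/K\in[1,2]$.

We add one summand, $f_0(x)=\Lambda(\|x\|-1)_+$, with $\Lambda=4n/(3\beta_0)$ and $r_0=1$. Note that $\min(F+f_0)=F^*$.

Let $\rho$ be uniform on $[-1,1]$, and define
$$\tilde f_j(x,E)=\max_{\|u\|\le1}\mathbb E\,f_j(x+r_j\rho Eu),\qquad \Phi_\beta(x,E)=\beta\sum_{j=0}^m\tilde f_j(x,E)-\ln\det E .$$
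The function $\tilde f_j$ is finite and convex on all pairs $(x,E)$, including singular $E$. It satisfies $\tilde f_j(x,E)\ge f_j(x)$, and for fixed $x$ it is monotone in the set $r_jEB$. Thus $\Phi_\beta$ depends only on the ellipsoid and is convex in every chart. Its sublevel sets are compact, since $\sum_{j\ge1}\tilde f_j\ge F^*$ and $\tilde f_0\ge\Lambda(\max\{\|x\|,\|E\|_{\rm op}/2\}-1)$.

The algorithm follows the minimizers of $\Phi_{\beta_0},\Phi_{\beta_1},\dots$, spending one pass on each.

## 3 Convex Regression on MapReduce

### 3.1 Conditioning Along a Path of Ellipsoids

In this subsection the labels are fixed and arbitrary. We first show that a chord which resists being lengthened also resists being shifted along itself.

**Lemma 1.** *Let $f$ be smooth and convex, let $\|u\|=1$, and suppose that $\mathbb E[\rho\nabla f(\rho u)]=wu$. Put $g=\mathbb E\nabla f(\rho u)$. For $\|h\|\le1$ and $0\le\lambda\le2$,*
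$$\mathbb Ef(h+\lambda\rho u)\ge\mathbb Ef(\rho u)+g^Th+w\Big[(\lambda-1)-(\lambda-1)^2+\tfrac14(u^Th)^2\Big].$$

*Proof.* Let $a=u^Th$, $\psi(t)=f(tu)$ and $\tau(t)=(1-t^2)/2$. The map $t\mapsto t-a\tau(t)$ takes $[-1,1]$ onto itself and has derivative $1+at\ge0$. Change variables by this map, and bound $f$ below by its tangent at $\rho u$:
$$\mathbb Ef(h+\lambda\rho u)\ge\mathbb E\Big[(1+a\rho)\Big(\psi+\nabla f(\rho u)^Th+\big((\lambda-1)\rho-\lambda a\tau\big)\psi'\Big)\Big].$$
Here $\psi,\psi',\tau$ are evaluated at $\rho$. Since $\mathbb E[\rho\psi]=\mathbb E[\tau\psi']$ and $\mathbb E[\rho\psi']=w$, the right side equals
$$\mathbb E\psi+g^Th+wa^2+w(\lambda-1)+a(\lambda-1)\,\mathbb E[(\rho^2-\tau)\psi']-\lambda a^2\,\mathbb E[\rho\tau\psi'].$$
Integration by parts gives
$$w=\mathbb E[\tau\psi''],\qquad \mathbb E[(\rho^2-\tau)\psi']=\mathbb E[\rho\tau\psi''],\qquad\mathbb E[\rho\tau\psi']=\tfrac12\mathbb E[\tau^2\psi''].$$
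As $\psi''\ge0$, the second quantity lies in $[-w,w]$ and the third in $[0,w/4]$. To finish, use $|a(\lambda-1)|\le a^2/4+(\lambda-1)^2$ and $\lambda\le2$. ∎

**Lemma 2.** *The potential $\Phi_\beta$ has a unique minimizing ellipsoid $\xi_\beta$, and*
$$\Phi_\beta(\xi)-\Phi_\beta(\xi_\beta)\ge d(\xi_\beta,\xi)^2/400\qquad\text{whenever }d(\xi_\beta,\xi)\le1/4. \tag{2}$$
*Consequently, $\Phi_\beta(\xi)\le\min\Phi_\beta+\theta^2/400$ implies $d(\xi_\beta,\xi)\le\theta$.*

*Proof.* Suppose first that all the $f_j$ are smooth. Change coordinates so that a minimizer is $(0,I)$.

The convex function $u\mapsto\mathbb Ef_j(r_j\rho u)$ attains its maximum over $B$ on the unit sphere. At any such maximizer, its gradient $\mathbb E[r_j\rho\nabla f_j(r_j\rho u)]$ equals $wu$ for some $w\ge0$. By Danskin's theorem, the subdifferential of $\tilde f_j$ in the chart is the convex hull of the corresponding pairs $(g,\,wuu^T)$, where $g=\mathbb E\nabla f_j(r_j\rho u)$.

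Optimality therefore gives finitely many such triples $(u_i,g_i,w_i)$ and coefficients $\alpha_i\ge0$ with
$$\sum_i\alpha_ig_i=0,\qquad\sum_i\alpha_iw_iu_iu_i^T=I. \tag{3}$$
The coefficients belonging to any one summand add up to $\beta$.

Let $\xi$ have coordinates $(h,\Delta)$ of norm at most $1/4$, and let $e$ be the left side of (2). We bound $e$ below in two ways.

First, use the chords $(I+\Delta)u_i$ of $\xi$. Convexity and (3) give
$$e\ge\operatorname{tr}\Delta-\ln\det(I+\Delta)\ge\|\Delta\|_F^2/3. \tag{4}$$

Second, use the chords $\lambda_iu_i$, where $\lambda_i=1+u_i^T\Delta u_i-\frac52\|\Delta u_i\|^2$. Note that $|\lambda_i-1|\le2\|\Delta u_i\|\le1/2$. The inequalities $(I+\Delta)^{-2}\preceq I-2\Delta+5\Delta^2$ and $y^{-1/2}\ge1-(y-1)/2$ give $\|(I+\Delta)^{-1}u_i\|^{-1}\ge\lambda_i$. Hence $\lambda_iu_i\in(I+\Delta)B$, so these chords are admissible.

Apply Lemma 1 to $f_j(r_j\,\cdot)$ with shift $h/r_j$. For each triple $i$ belonging to summand $j$, this yields
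$$\tilde f_j(\xi)-\tilde f_j(0,I)\ge g_i^Th+w_i\Big[u_i^T\Delta u_i-7\|\Delta u_i\|^2+\tfrac1{16}(u_i^Th)^2\Big].$$
Sum with the coefficients $\alpha_i$, and use (3) together with $\ln\det(I+\Delta)\le\operatorname{tr}\Delta$. We obtain $e\ge\|h\|^2/16-7\|\Delta\|_F^2$. With (4), this gives $\|h\|^2+\|\Delta\|_F^2\le355e$, which proves (2).

For general $f_j$, convolve with a smooth symmetric density whose support shrinks to zero. The resulting potentials dominate $\Phi_\beta$ and converge to it locally uniformly. Their minimizers therefore lie in a compact set, and (2) holds at any limit point. Convexity along rays of the chart shows that this point is the unique minimizer, and it also gives the last claim. ∎

Next we assign multipliers to the summands. In coordinates where $\xi_\beta=(0,I)$, choose subgradients $(g_j,W_j)$ of $\beta\tilde f_j$, as a function of $(h,\Delta)$, such that
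$$\sum_{j=0}^mg_j=0,\qquad\sum_{j=0}^mW_j=I. \tag{5}$$
Shrinking the ellipsoid in one direction cannot increase $\tilde f_j$, so $W_j\succeq0$. Put $w_j=\operatorname{tr}W_j$, so that $\sum_jw_j=n$. In the same coordinates, define the affine function
$$L_j(y)=\beta\tilde f_j(\xi_\beta)+g_j^Ty-w_j.$$

**Lemma 3.** *We have $\beta f_j\ge L_j$ everywhere. For $0<\mu\le1$, we have $\beta f_j-L_j\le2w_j/\mu$ on $(r_j-\mu)\xi_\beta$. Moreover, $F+f_0\le F^*+4n/\beta$ on $\frac12\xi_\beta$.*

*Proof.* The first claim is the subgradient inequality at $(h,\Delta)=(y,-I)$.

By the definition of $\tilde f_j$, the nonnegative convex function $\beta f_j-L_j$ has average at most $w_j$ on each diameter of $r_jB$. A point of $(r_j-\mu)B$ is the midpoint of an interval of length $2\mu$ in such a diameter. By Jensen's inequality, the value there is at most $r_jw_j/\mu\le2w_j/\mu$.

Finally, $\sum_jL_j$ is constant by (5), and this constant is at most $\beta F^*$. Summing the second claim with $\mu=1/2$ gives the third. ∎

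**Lemma 4.** *We have $d(\xi_{\beta_0},(0,2I))\le\theta$, and $d(\xi_\beta,\xi_{(1+\delta)\beta})\le\theta$ for every $\beta>0$.*

*Proof.* By Lemma 2 applied with no records, $\beta_0\tilde f_0-\ln\det E$ has a unique minimizer. By rotational symmetry, it is a ball centered at $0$. At radius $t$ the value is $\frac{4n}3\cdot\frac{(t-1)_+^2}{2t}-n\ln t$, which is least at $t=2$.

The sum $\sum_{j\ge1}\tilde f_j$ is at least $F^*$ everywhere, and at $(0,2I)$ it is at most $F(0)+4G\le F^*+5G$. Hence $(0,2I)$ minimizes $\Phi_{\beta_0}$ to within $5G\beta_0=\theta^2/400$, and Lemma 2 gives the first claim.

For the second claim, write
$$\frac{\Phi_{(1+\delta)\beta}}{1+\delta}=\Phi_\beta+\frac{\delta}{1+\delta}\ln\det E .$$
Move from $\xi_\beta$ to any point with $d(\xi_\beta,\cdot)=\theta$. The first term rises by at least $\theta^2/400$. The second changes by at most $2\delta\sqrt n\,\theta=\theta^2/500$. By convexity, the minimizer lies inside this sphere. ∎

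### 3.2 Random Radii

Lemma 3 controls $f_j$ strictly inside $r_j\xi_\beta$. To take a step we need control slightly outside that set, where all $m$ functions could have sharp kinks. The random labels make this unlikely.

Let $\sigma_j(\beta)$ be the infimum of those $\sigma$ for which some affine $L$ satisfies $0\le\beta f_j-L\le\sigma$ on $(r_j+25\theta)\xi_\beta$.

**Lemma 5.** *For every fixed $\beta$, the expectation over the labels satisfies*
$$\mathbb E\sum_{j=1}^m\min\{1,\sigma_j(\beta)\}\le Z_0:=1+800\,sn/\theta^2 .$$

*Proof.* Fix a choice of multipliers (5) for every label vector $\nu$. Suppose $\nu_j<K$, and let $\nu^+$ be $\nu$ with its $j$-th label increased by one. This increases $r_j$ by $40\theta$. Let $\xi$ and $\xi^+$ be the minimizers for $\nu$ and $\nu^+$, and let $w=w_j(\nu^+)$. We claim that
$$\min\{1,\sigma_j\}\le800\,w/\theta^2, \tag{6}$$
where $\sigma_j$ is computed with the labels $\nu$. We may assume that $w\le\theta^2/800$.

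Work in coordinates where $\xi^+=(0,I)$, with the multipliers of $\nu^+$. Let $\Phi$ and $\tilde f_i$ refer to the labels $\nu$. The subgradient inequalities for $i\ne j$ remain valid. For summand $j$, Lemma 3 and monotonicity in the radius give
$$\beta\tilde f_j(h,I+\Delta)\ge\beta f_j(h)\ge L_j(h)\ge\beta\tilde f_j(\xi^+)+g_j^Th-w .$$
Summing and using (5), we get, for every $(h,\Delta)$,
$$\Phi(h,I+\Delta)-\Phi(\xi^+)\ge-w+\operatorname{tr}\big((I-W_j)\Delta\big)-\ln\det(I+\Delta).$$
The right side is least at $I+\Delta=(I-W_j)^{-1}$, where it equals $\ln\det(I-W_j)\ge-2w$. Thus $\xi^+$ minimizes $\Phi$ to within $2w\le\theta^2/400$, and Lemma 2 gives $d(\xi,\xi^+)\le\theta$.

By (1), $(r_j+25\theta)\xi\subseteq(r_j+30\theta)\xi^+$. Lemma 3 for $\nu^+$, with $\mu=10\theta$, now gives $\sigma_j\le w/(5\theta)$. This proves (6).

Since $\Pr[\nu]=s\Pr[\nu^+]$, we have $\mathbb E[w_j(\nu^+);\,\nu_j<K]\le s\,\mathbb Ew_j(\nu)$. These bounds sum over $j$ to at most $sn$. The records with $\nu_j=K$ contribute at most $ms^{-K}=1$ in expectation. ∎

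### 3.3 A Randomized Path-following Algorithm

Let $T$ be the first index with $\beta_T\ge4n/(\epsilon G)$. For a sufficiently large absolute constant $C$, put
$$Z=80\,TZ_0,\qquad\eta=\theta^2/1600,\qquad N=CZn^2\eta^{-2}\ln(Z/\eta).$$

**Algorithm 1.** Draw the labels and set $\hat\xi=(\hat x,\hat E)=(0,2I)$. For $t=0,\dots,T-1$, set $\beta'=\beta_{t+1}$ and make the following pass.

1. **Mapper.** Choose $\gamma_j\in\partial f_j(\hat x)$ and compute
$$b_j=\beta'\max_{y\in(r_j+20\theta)\hat\xi}\big[f_j(y)-f_j(\hat x)-\gamma_j^T(y-\hat x)\big].$$
Add $\gamma_j$ to the sum $\gamma$. Emit the record independently with probability $q_j=\min\{1,Nb_j+1/m\}$.

2. **Reducer.** Let $S$ be the emitted set, and abort if $|S|>4NZ$. Form
$$\hat\Phi(x,E)=\beta'\Big[\tilde f_0(x,E)+\gamma^Tx+\sum_{j\in S}\frac{\tilde f_j(x,E)-\gamma_j^Tx}{q_j}\Big]-\ln\det E .$$
Minimize $\hat\Phi$ to additive error $\eta$ over the region $\|h\|\le1$, $\|\Delta\|_{\rm op}\le1/2$ of the chart at $\hat\xi$. Replace $\hat\xi$ by the result.

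After the last pass, return $\hat x$.

**Lemma 6.** *Fix the labels, and let $\beta=\beta_t$. Suppose that $d(\xi_\beta,\hat\xi)\le\theta$ and $\sum_j\min\{1,\sigma_j(\beta)\}\le Z/4$. With probability at least $1-1/(20T)$, pass $t$ does not abort and its output satisfies $d(\xi_{\beta'},\hat\xi_{\rm new})\le\theta$.*

*Proof.* We first bound the sample size. By (1), $(r_j+20\theta)\hat\xi\subseteq(r_j+25\theta)\xi_\beta$. If a convex function takes values in $[0,\sigma]$ on a set symmetric about $\hat x$, then on that set it exceeds any tangent at $\hat x$ by at most $2\sigma$. Since $\beta'\le2\beta$, it follows that $b_j\le4\sigma_j(\beta)$, and so
$$\sum_j\min\{1,b_j\}\le Z .$$
Thus $\mathbb E|S|\le2NZ$. By Chernoff's bound, $|S|\le4NZ$ except with probability $e^{-2NZ/3}$.

Next we show that $\hat\Phi$ is accurate near $\xi_{\beta'}$. Suppose $\xi=(x,E)$ satisfies $d(\xi_{\beta'},\xi)\le2\theta$. By Lemma 4 and (1),
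$$r_j\xi\subseteq(r_j+10\theta)\xi_{\beta'}\subseteq(r_j+15\theta)\xi_\beta\subseteq(r_j+20\theta)\hat\xi .$$
Hence the function
$$D_j(\xi)=\beta'\big[\tilde f_j(\xi)-f_j(\hat x)-\gamma_j^T(x-\hat x)\big]$$
takes values in $[0,b_j]$ on the ball of radius $2\theta$ in the chart at $\xi_{\beta'}$. Being convex, it is $(b_j/\theta)$-Lipschitz on the ball $U$ of radius $\theta$.

Up to an additive constant, $\hat\Phi-\Phi_{\beta'}$ equals
$$X(\xi)=\sum_{j:\,q_j<1}\Big(\frac{\mathbf 1[j\in S]}{q_j}-1\Big)D_j(\xi).$$
The indices in this sum have $b_j<1$, so their $b_j$ total at most $Z$. For fixed $\xi\in U$, the terms are independent and centered. Each is at most $1/N$ in absolute value, and their total variance is at most $Z/N$. Bernstein's inequality gives
$$\Pr[|X(\xi)|>\eta/2]\le2\exp\big(-\eta^2N/(10Z)\big).$$

When $|S|\le4NZ$, the function $X$ is $(5Z/\theta)$-Lipschitz on $U$. The chart has dimension at most $2n^2$, so $U$ has a net of radius $\eta\theta/(10Z)$ with at most $(30Z/\eta)^{2n^2}$ points. Take a union bound over this net. By the choice of $N$, and since $Z\ge T$, with probability at least $1-1/(20T)$ the pass does not abort and $|X|\le\eta$ on all of $U$.

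On this event, (2) gives
$$\hat\Phi(\xi)\ge\hat\Phi(\xi_{\beta'})+\theta^2/400-2\eta=\hat\Phi(\xi_{\beta'})+2\eta$$
on the boundary of $U$. By convexity, the same inequality holds outside $U$.

Finally, (1) shows that $\frac12\hat\xi\subseteq\xi_{\beta'}\subseteq\frac32\hat\xi$ and that the center of $\xi_{\beta'}$ lies in $\hat\xi$. So $\xi_{\beta'}$ belongs to the reducer's search region. The output therefore has value at most $\hat\Phi(\xi_{\beta'})+\eta$, and it must lie in $U$. ∎

*Proof of Theorem 1.* The schedule $\beta_t$ is deterministic, and the quantities $\sigma_j(\beta_t)$ depend only on the data and the labels. By Lemma 5 and Markov's inequality, with probability at least $0.95$,
$$\sum_j\min\{1,\sigma_j(\beta_t)\}\le20\,TZ_0=Z/4\qquad\text{for all }t<T.$$
Fix such labels. Lemma 4 starts an induction and Lemma 6 continues it. With conditional probability at least $0.95$, the final iterate satisfies $d(\xi_{\beta_T},\hat\xi)\le\theta$.

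In that case $\hat x\in\frac12\xi_{\beta_T}$, and Lemma 3 gives $F(\hat x)\le F^*+4n/\beta_T\le F^*+\epsilon G$.

The number of passes is $T=O(\delta^{-1}\log(n/(\epsilon\theta^2)))=O(k\sqrt n\log(kn/\epsilon))$. Since $Z=O(Tsnk^2)$ and $s^2=m^{1/k}$, the sample size $4NZ$ is as stated. ∎

## 4 Application to $\ell_p$ Regression

We use two known results for $p\in[1,2)$.

- Lewis weight sampling (Cohen & Peng, 2015), combined with merge-and-reduce (Bentley & Saxe, 1980), runs in one pass, polynomial time and $\mathrm{poly}(n,\log m)$ memory. With probability at least $0.99$, it returns $A'$ with $\frac12\|Ax\|_p\le\|A'x\|_p\le2\|Ax\|_p$ for all $x$.
- For $A'$ of full column rank, one can compute in polynomial time a nonsingular $R$ with $\|x\|\le\|A'Rx\|_p\le2n\|x\|$ for all $x$ (Clarkson et al., 2013).

*Proof of Theorem 2.* After one pass and a change of variables, we may assume that $\|x\|\le\|Ax\|_p\le\kappa\|x\|$ with $\kappa=8n$. Let $x_0$ be the feasible point of least Euclidean norm, and scale $c$ so that $\|x_0\|=1/\kappa$. An optimal $x^*$ then satisfies
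$$1/\kappa\le\|x^*\|\le\|Ax^*\|_p\le\|Ax_0\|_p\le1 .$$

Let the columns of $Q$ be an orthonormal basis of $c^\perp$, and put $f_j(y)=|a_j^T(x_0+Qy)|^p$, where $a_j^T$ is row $j$ of $A$. The sum $F$ has a minimizer in the unit ball, and $F^*\ge\kappa^{-2}$. On the ball of radius $4$, the Lipschitz constants sum to at most
$$p\,5^{p-1}\sum_j\|a_j\|_2^p\le10\sum_{i=1}^n\|Ae_i\|_p^p\le10n\kappa^2=:G .$$
Theorem 1 with accuracy $\epsilon/(G\kappa^2)$ gives $F(\hat y)\le(1+\epsilon)F^*$, within the stated bounds on passes and memory.

It remains to bound the work. Put $t=a_j^T(x_0+Qy)$ and $v=r_j\|E^TQ^Ta_j\|$. Since $\mathbb E|t+\rho v|^p$ is nondecreasing in $v\ge0$,
$$\tilde f_j(y,E)=\mathbb E|t+\rho v|^p=\frac{(t+v)|t+v|^p-(t-v)|t-v|^p}{2(p+1)v},$$
with value $|t|^p$ at $v=0$. The maximum defining $b_j$ is attained at one of the two extreme values of the residual. Each mapper therefore needs $O(n^2)$ operations per row.

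The reducer minimizes an explicit convex function of $O(n^2)$ variables. By Lemma 3, $f_0\le4n/\beta_0=3\Lambda$ on every $\frac12\xi_{\beta_t}$, so in a successful run all search regions consist of ellipsoids inside a ball of constant radius. Also $q_j\ge1/m$. Hence $\hat\Phi$ varies by at most $\mathrm{poly}(mnk/\epsilon)$ over the search region. The ellipsoid method then reaches error $\eta$ with $\mathrm{poly}(n,\log(mk/\epsilon))$ evaluations of $\hat\Phi$ and a subgradient. ∎

For $p=1$, the smoothed loss equals $(t^2+v^2)/(2v)$ when $|t|\le v$ and $|t|$ otherwise. Each step is thus a sampled Huber regression whose thresholds are optimized together with the coefficients.

## 5 Conclusion

With memory equal to a fixed power of $m$ times a polynomial in $n$ and $\log(1/\epsilon)$, sums of convex losses can be minimized on MapReduce in $O(\sqrt n\log(n/\epsilon))$ passes. For $\ell_p$ regression the algorithm also runs in polynomial time. Two questions remain open: whether the same pass bound holds with polynomial local work for every efficiently computable convex loss, and whether the stored sample can be made nearly linear in $n$.
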